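# Number Lines in Wide ReLU Networks: Maximum Margins for Long Group Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study wide two-layer ReLU networks that multiply $k$ elements of a finite group $G$ with maximum margin. With polynomial activations, the optimal neurons for addition modulo a prime are known to be sinusoids for every $k$. We show that ReLU selects a different algorithm. For every abelian $G$ and every even $k$ above an absolute constant, the input weights of each neuron are within $O(k^{-3/2})$ of *ramps*, which lay a cyclic quotient of $G$ on an evenly spaced number line. They are exactly ramps when this quotient has order at most $ck^{3/2}$, and the exponent $3/2$ is sharp. The same holds for global minimizers of the cross-entropy with any positive weight decay. We compute the margin of every abelian group up to a factor $1+O(1/k)$, and that of $\mathbb Z_p$ exactly below the threshold. For non-abelian groups the margin decays exponentially in $k$, and we determine the rate.

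## 1 Introduction

Modular arithmetic and group multiplication are standard tasks for asking which algorithm a neural network learns. Trained networks show periodic weights [3, 12], and margin maximization offers an explanation. Global minimizers of a weakly regularized loss approach the maximum margin [15]. Morwani et al. [11] proved that, with a quadratic activation, maximum-margin neurons for adding two residues modulo a prime are cosines. Li et al. [8] extended this to $k$ summands and an activation of degree $k$. Both proofs rely on the activation being a polynomial. For ReLU, the literature offers experiments [6, 11, 13] and constructions that are not shown to be optimal [7, 13, 14]. This leaves open whether optimal ReLU networks with $k$ inputs are also made of sinusoids, and what margin they attain.

In this work we answer both questions for large $k$, the first for even $k$. An optimal neuron writes its inputs as integers, adds them on the real line, and puts the kink of the ReLU at the mean of the sum. The closest ReLU result that we know of is due to Ardeshir, Hsu and Sanford [1]. They find, up to constant factors, the least norm needed to represent parity, which corresponds to $G=\mathbb Z_2$. We obtain the sharp constant for all abelian groups, identify the neurons of every optimizer, and also treat non-abelian groups.

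Section 2 sets up the problem. Section 3 reduces it to an extremal problem for a single function, solves that problem, and draws the consequences for features and margins. The Supplementary Material contains all proofs and a discussion of scope.

## 2 Preliminaries

### 2.1 Group products with two-layer ReLU networks

Let $G$ be a group of order $n\ge2$ and let $k\ge 2$. Expectations over $G$ and $G^k$ are uniform, and $\|u\|^2=\mathbb E|u|^2$. The input $x=(a_1,\dots,a_k)$ has label $\bar x=a_1\cdots a_k$. A **neuron** $z=(u_1,\dots,u_k,w)$ consists of $k+1$ real functions on $G$. It gives class $y$ the score
$$f_z(x,y)=w(y)\,S(x)_+,\qquad S(x)=u_1(a_1)+\dots+u_k(a_k).$$
A network $\theta=(z_1,\dots,z_N)$ outputs $f_\theta=\sum_i f_{z_i}$. This is the usual bias-free model on concatenated one-hot inputs. We write $|\theta|^2$ for the sum of the squared weights, so that $|z|^2=n(\|w\|^2+\sum_j\|u_j\|^2)$.

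**Definition 1 (Optimal networks).** A network is *wide* if $N>n^{k+1}$. The maximum margin of wide networks is
$$\gamma_k(G)=\max_{|\theta|\le1}\ \min_{x,\ y\ne\bar x}\ \big[f_\theta(x,\bar x)-f_\theta(x,y)\big].$$
A wide network is **optimal** if it attains this maximum, or if it globally minimizes the mean cross-entropy on $G^k$ plus $\zeta|\theta|^2$ for some $\zeta>0$.

By 2-homogeneity and Carathéodory's theorem, the outputs of wide networks with $|\theta|\le 1$ form the compact convex set $\mathcal K=\operatorname{conv}\{f_z:|z|=1\}$. Thus $\gamma_k(G)$ does not depend on $N$.

### 2.2 Characters and ramps

Abelian groups are written additively. Their characters form the group $\widehat G$, and $\hat u(\xi)=\mathbb E[u\bar\xi]$.

**Definition 2 (Ramps).** Let $\chi\ne1$ be a character of order $d$. Define $[a]_\chi\in\{0,\dots,d-1\}$ by $\chi(a)=e^{2\pi i[a]_\chi/d}$. A **$\chi$-ramp** is a function
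$$r(a)=\frac{2\pi}{d}\Big([a-b]_\chi-\frac{d-1}2\Big),\qquad b\in G.$$
It has mean zero and variance $\sigma_d^2=\frac{\pi^2}{3}(1-d^{-2})$.

**Example.** On $\mathbb Z_5$, the vectors $(-2,-1,0,1,2)$ and $(-2,0,2,-1,1)$ are proportional to ramps. A ramp is far from a sinusoid: as $d\to\infty$, only a fraction $6/\pi^2$ of its energy lies on $\chi$ and $\bar\chi$.

Throughout, $c,C$ and $k_0$ denote positive absolute constants. In particular, they do not depend on $G$.

## 3 Optimal ReLU networks for long products: main results

The group is abelian until Section 3.4.

### 3.1 From networks to a single function

For $u:G\to\mathbb R$ put
$$\varphi_u(t,\xi)=\mathbb E\big[e^{itu}\bar\xi\big],\qquad I_u(\xi)=\frac1{2\pi}\int_{\mathbb R}|\varphi_u(t,\xi)|^k\,\frac{dt}{t^2}\quad(\xi\neq1).$$
A **weight** is a nonzero family $\mu=(\mu_\xi)_{\xi\ne1}$ with $\mu_\xi=\mu_{\bar\xi}\ge0$. We consider the problem
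$$\Lambda(\mu)^2=\max_{u\text{ nonconstant}}\frac{\Phi(u)}{\operatorname{Var}u},\qquad \Phi(u)=\sum_{\xi\ne1}\mu_\xi I_u(\xi)^2.\tag{1}$$
A probability $\tau$ on $G\setminus\{0\}$ is **admissible** if it is invariant under all automorphisms of $G$. It defines the weight $\mu^\tau_\xi=\big(1-\sum_h\tau(h)\xi(h)\big)^2$.

**Proposition 1.** *Let $k$ be even. Then*
$$\gamma_k(G)=\frac1{2n\sqrt k}\min_{\tau\text{ admissible}}\Lambda(\mu^\tau).$$
*For each optimal network there is an admissible $\tau$ such that every nonzero neuron has the following properties.*

1. *The functions $u_1,\dots,u_k$ are centered maximizers of (1) for $\mu^\tau$, all of the same norm.*
2. *If $\mu^\tau_\xi>0$, then $|\varphi_{u_j}(\cdot,\xi)|$ does not depend on $j$.*

The reduction to one neuron by duality follows [11]. We combine it with group averaging of a convex invariant problem, as used for neuron distributions in [9, Sections 3.1–3.2]. The use of Hölder's inequality on characteristic functions goes back to Haagerup [4] and Ball [2].

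### 3.2 Ramps and the threshold $k^{3/2}$

For a composite modulus, symmetry does not determine $\tau$. We therefore solve (1) for all weights at once.

**Theorem 1 (Extremal functions).** *Let $k\ge k_0$ be even, let $\mu$ be a weight, and let $u$ be a centered maximizer of (1). There are a character $\chi$ with $\mu_\chi>0$, of order $d$ say, and a $\chi$-ramp $r$ such that, with $\alpha=\|u\|/\sigma_d$,*
$$\mathbb E|u-\alpha r|\le C\alpha k^{-3/2},\qquad \Lambda(\mu)^2\le(1+Ck^{-3})\,\Phi(r)/\sigma_d^2 .$$
*If $d\le ck^{3/2}$, then $u=\alpha r$.*

Together with Proposition 1, this gives our main result.

**Theorem 2 (Optimal neurons).** *Let $G$ be any finite abelian group and let $k\ge k_0$ be even. For each nonzero neuron of an optimal network there are a character $\chi\neq 1$, $\chi$-ramps $r_1,\dots,r_k$ and a number $\alpha>0$ such that*
$$\mathbb E|u_j-\alpha r_j|\le C\alpha k^{-3/2}\qquad(1\le j\le k).$$
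*If $\chi$ has order at most $ck^{3/2}$, then $u_j=\alpha r_j$ for all $j$. In particular, this holds for every nonzero neuron when the exponent of $G$ is at most $ck^{3/2}$.*

The range in which ramps are exact is sharp up to a constant factor.

**Theorem 3 (Sharpness).** *Let $k\ge k_0$ be even and let $p\ge Ck^{3/2}$ be prime. In an optimal network for $\mathbb Z_p$, no input weight $u_j$ of a nonzero neuron is a multiple of a ramp.*

**Remark.** The threshold comes from two competing effects. A sum of $k$ ramps lies on a lattice and hits the kink of the ReLU with probability of order $1/(d\sqrt k)$. Bending the ramps by $\epsilon$ spreads this atom over a distance $\epsilon\sqrt k$, at a cost of order $\epsilon/d$. The gain away from the kink is of order $\epsilon k^{-3/2}$.

### 3.3 The value of the margin

For $\chi$ of order $d\ge 2$, define
$$M_\mu(\chi)=\frac{9}{(d^2-1)^2}\sum_{j=1}^{d-1}\frac{\mu_{\chi^j}}{\sin^4(\pi j/d)},\qquad \kappa(G)^2=\min_{\tau\text{ admissible}}\ \max_{\chi\ne1}M_{\mu^\tau}(\chi).$$
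The last expression is a finite convex program that does not involve $k$.

**Theorem 4 (Abelian margins).** *For all finite abelian $G$ and all $k\ge k_0$, even or odd,*
$$\gamma_k(G)=\big(1+O(1/k)\big)\frac{\kappa(G)}{\sqrt{8\pi}\,nk},\qquad \frac{18}{\pi^4}\le\kappa(G)^2\le4,$$
*with an absolute implied constant. For a prime $p$,*
$$\gamma_k(\mathbb Z_p)=\frac{1+O(1/k)}{(p-1)k}\sqrt{\frac{p^2+11}{40\pi(p^2-1)}}.$$

Below the threshold we can say more. Let $Y$ be a sum of $k$ independent uniform elements of $\{0,\dots,p-1\}$, minus $k(p-1)/2$. Put $g_k(j)=\mathbb E[Y_+\mid Y\equiv j \bmod p]$.

**Corollary 1.** *Let $k\ge k_0$ be even and let $p\le ck^{3/2}$ be prime.*

1. *The margin is exactly $\displaystyle\gamma_k(\mathbb Z_p)=\frac1{p-1}\sqrt{\frac{3\operatorname{Var}g_k}{k(p^2-1)}}$.*
2. *Each nonzero output weight of an optimal network is, after an affine change of variable, a positive multiple of $g_k-\mathbb Eg_k$. Up to relative $L^2$ error $O(1/k)$, this is a multiple of the parabola $j(p-j)$ minus its mean.*
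3. *In a maximum-margin network, all pairs $\{\chi,\bar\chi\}$ carry the same total squared norm.*
4. *For $0<\epsilon<1$, width $C\epsilon^{-2}k^3\log p$ suffices for margin $(1-\epsilon)\gamma_k(\mathbb Z_p)$ at unit norm.*

### 3.4 Non-abelian groups

For an irreducible complex unitary representation $\rho$ of a finite group $G$, set
$$\lambda(\rho)=\max_{|v|=|v'|=1}\mathbb E_a\big|\langle\rho(a)v,v'\rangle\big|,\qquad \lambda_G=\min_{h\ne e}\ \max_{\rho:\ \rho(h)\ne \mathrm{Id}}\lambda(\rho).$$

**Theorem 5 (Exponential rate).** *For every finite group there are $c_G,C_G>0$ such that*
$$c_G\,k^{-3/2}\lambda_G^k\le\gamma_k(G)\le C_G\,\lambda_G^k\qquad(k\ge2).$$
*If $G$ is abelian then $\lambda_G=1$. Otherwise $\lambda_G\le2^{-1/2}$, with equality for the non-abelian dihedral groups.*

**Remark.** Marchetti et al. [10] study long group products with polynomial activations, and their two-layer solutions have width exponential in $k$. For ReLU, Theorems 4 and 5 show that the squared norm needed for unit margin grows linearly in $k$ if $G$ is abelian, and exponentially otherwise.

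## 4 Conclusion

For long products, the activation determines the optimal algorithm. Polynomial activations select sinusoids, whereas ReLU selects number lines, exactly so for moduli up to order $k^{3/2}$. Commutativity decides whether the margin is polynomially or exponentially small. It remains to describe the optimal neurons for odd $k$ and for non-abelian groups, and to determine when gradient descent finds them.

---

# Supplementary Material

## A General considerations

### A.1 Notation

Constants may change from line to line, and subscripts show what they depend on. We write $\sigma=\sigma_d\in[\pi/2,\pi/\sqrt3]$.

Let $a,a'$ be independent and uniform in an abelian group $G$. For a function $u$, the capital letter denotes the difference $U=u(a)-u(a')$, and likewise $R,V,\tilde U$ for $r,v,\tilde u$. With $\Theta=\arg\xi(a-a')$,
$$F_u(t,\xi):=|\varphi_u(t,\xi)|^2=\mathbb E\cos(tU-\Theta).$$
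Parseval's identity gives
$$\sum_\xi F_u(t,\xi)=1,\qquad\sum_{\xi\ne1}F_u(t,\xi)=\mathbb E(1-\cos tU)\le t^2\operatorname{Var}u.\tag{2}$$
Translating $u$ or adding a constant to it leaves $I_u$ unchanged. Also $I_{\alpha u}=\alpha I_u$ for $\alpha>0$.

### A.2 Scope and limitations

- The results concern global optima on the full data set, and make no claim about training dynamics.
- The description of neurons requires even $k\ge k_0$. We have not computed the absolute constants.
- The width $N>n^{k+1}$ makes the problem convex. Corollary 1(4) shows that polynomial width nearly attains the margin, but we do not classify the optimizers at that width.

## B Characteristic functions, ramps and lifts

**Lemma 1.** *Let $G$ be any finite group and $\rho$ a nontrivial irreducible unitary representation. For every neuron,*
$$\mathbb E\big[S_+\,\rho(\bar x)\big]=-\frac1{2\pi}\int_{\mathbb R}\mathbb E[e^{itu_1}\rho]\cdots\mathbb E[e^{itu_k}\rho]\,\frac{dt}{t^2}.$$

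*Proof.* Write $S_+=\frac S2+\frac1{2\pi}\int(1-\cos tS)t^{-2}dt$. Since $k\ge2$, both $\mathbb E\rho(\bar x)$ and $\mathbb E[S\rho(\bar x)]$ vanish. By independence, $\mathbb E[e^{itS}\rho(\bar x)]$ is the displayed product. It is $O(|t|^k)$ at zero, so the integral converges absolutely, and the two exponentials in $\cos tS$ contribute equally. ∎

Suppose that $G$ is abelian and $k$ is even. Let the input weights alternate between $u(a)$ and $-u(-a)$. The factors in Lemma 1 are then conjugate in pairs, so
$$I_u(\xi)=-\mathbb E\big[S_+\,\bar\xi(\bar x)\big].\tag{3}$$
In particular $I_u$ is continuous in $u$, and the maximum in (1) is attained.

Next define
$$\nu(t,\xi)=\min_{|\omega|=1}\|e^{itu}-\omega\xi\|=\sqrt{2-2|\varphi_u(t,\xi)|},\qquad \nu(t)=\min_\xi\nu(t,\xi).$$
The triangle inequality gives $\nu(t+t',\xi\xi')\le\nu(t,\xi)+\nu(t',\xi')$, and conjugation gives $\nu(-t,\bar\xi)=\nu(t,\xi)$. Hence $\nu(t)$ is even and subadditive. Both functions are $\sqrt{\operatorname{Var}u}$-Lipschitz in $t$. The next proof is a level-set argument in the style of Halász [5].

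**Lemma 2.** *Let $k\ge4$ and $\Psi(t)=\sum_{\xi\ne1}|\varphi_u(t,\xi)|^k$. For every $T>0$,*
$$\int_{|t|\ge T}\Psi(t)\frac{dt}{t^2}\le\frac C{T\sqrt k}.$$
*Moreover, $\sum_{\xi\ne1}I_u(\xi)\le C\sqrt{\operatorname{Var}u/k}$.*

*Proof.* Let $\nu_*(t)=\min_{\xi\ne1}\nu(t,\xi)$ and $\mathcal B_\delta=\{t\in[0,2T]:\nu_*(t)\le\delta\}$. We claim that $|\mathcal B_\delta|\le16\delta T$. We may assume that $\delta<1/8$ and that $\mathcal B_\delta$ contains a point $t$.

By (2), $F_u(t,1)<1/2$, so $F_u(t_1,1)=1/2$ for some $t_1\in(0,t)$. At $t_1$ every character has $F_u\le1/2$, whence $\nu(t_1)>3/4$. For each integer $0\le i\le1/(4\delta)$ choose $s_i\in[0,t_1]$ with $\nu(s_i)=3i\delta$. On $\mathcal B_\delta+s_i$ we have $|\nu-3i\delta|\le\delta$. These sets are therefore disjoint subsets of $[0,4T]$, which proves the claim.

By (2), $\Psi\le\exp(-(k-2)\nu_*^2/2)$, so the claim gives $\int_0^{2T}\Psi\le CT/\sqrt k$. The function $\Psi$ is even, and summing over dyadic intervals proves the first bound. For the second, take $T=1/(2\sqrt{\operatorname{Var}u})$ and use $\Psi(t)\le(t^2\operatorname{Var}u)^{k/2}$ on $|t|\le T$. ∎

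For a $\chi$-ramp $r$, put
$$D(s)=\mathbb Ee^{isr}=\frac{\sin\pi s}{d\sin(\pi s/d)},\qquad \mathcal T_\xi=\{T\in\mathbb Z:\chi^T=\xi\},\qquad A_\xi=\sum_{T\in\mathcal T_\xi}T^{-2}\quad(\xi\ne 1).$$
If $T\in\mathcal T_\xi$, then $F_r(t,\xi)=D(t-T)^2$. If $\mathcal T_\xi$ is empty, then $F_r(\cdot,\xi)=0$, because $r$ is constant on cosets of $\ker\chi$. The function $D^2$ is $d$-periodic, and its integral over a period is $d\,\mathbb P(R=0)=1$. Uniformly in $d$,
$$|D(s)|\le e^{-c\min(s^2,1)}\ \ (|s|\le d/2),\qquad \log D(s)=-\tfrac12\sigma^2s^2+O(s^4)\ \ (|s|\le\tfrac14).\tag{4}$$
Indeed, for $|s|\le1/2$ use $D=\mathbb E\cos sr$ and $|r|<\pi$. For $1/2\le|s|\le d/2$ the explicit formula gives $|D|\le2^{-1/2}$.

**Lemma 3.** *For large $k$, $\sum_{\xi\ne1}|\sigma\sqrt{2\pi k}\,I_r(\xi)-A_\xi|\le C/k$. If $\max\mu=1$, then*
$$2\pi k\,\Phi(r)/\sigma^2=M_\mu(\chi)+O(1/k),\qquad M_\mu(\chi)=\sigma^{-4}\sum_\xi\mu_\xi A_\xi^2\le1 .$$
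*In that case $\max_\chi M_\mu(\chi)\ge18/\pi^4>0.184$, and $M_\mu(\chi)\ge0.184$ implies $\mu_\chi\ge1/200$.*

*Proof.* By (4) and the evenness of $D$, for each integer $T\ne0$,
$$\int_{-1/4}^{1/4}\frac{D(s)^k}{(T+s)^2}\,ds=\frac{1+O(1/k)}{T^2\sigma}\sqrt{\frac{2\pi}k}.$$
Outside these windows $|\varphi_r|^k\le e^{-ck}F_r$. By (2), the total remaining contribution of all $\xi\ne1$ is $O(e^{-ck})$. This proves the first bound. The formula for $\Phi(r)$ follows, since $A_{\chi^j}=(\pi/d)^2\sin^{-2}(\pi j/d)$.

The classical identity $\sum_{j=1}^{d-1}\sin^{-4}(\pi j/d)=(d^2-1)(d^2+11)/45$ shows that the coefficients in $M_\mu(\chi)$ sum to
$$\frac{d^2+11}{5(d^2-1)}\le1.\tag{5}$$
Those of $\{\chi,\bar\chi\}$ sum to at least $18/\pi^4$. The others are absent if $d\le3$, and sum to at most $0.36-18/\pi^4<0.176$ if $d\ge4$. The last two assertions follow. ∎

A **lift** of $\chi$ is a function $\ell:G\to\mathbb R$ such that $e^{i\ell}$ is a constant multiple of $\chi$. Up to additive constants, ramps are the lifts of least variance.

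**Lemma 4.** *Let $\ell$ be a lift and $X=\operatorname{Var}\ell-\sigma^2$. There are a $\chi$-ramp $r$ and a function $\ell_*=\ell-\mathrm{const}$ such that*
$$\ell_*-r\in2\pi\mathbb Z,\qquad |\ell_*|\ge|r|,\qquad |\mathbb E\ell_*|\le\pi/d,\qquad \mathbb E(\ell_*^2-r^2)\le2X.$$
*In particular $X\ge0$. Moreover, $\beta=\mathbb E|\ell_*-r|$ satisfies*
$$\beta\le dX,\qquad \beta\le\|\ell_*-r\|^2\le C(\sqrt X+X).$$

*Proof.* The values of $\ell$ lie in a coset of $\frac{2\pi}d\mathbb Z$. Choose $d$ consecutive points of this coset whose center is within $\pi/d$ of $\mathbb E\ell$, and subtract the center to get $\ell_*$. Reducing $\ell_*$ modulo $2\pi$ into $(-\pi,\pi)$ gives a $\chi$-ramp $r$.

Let $\Delta=|\ell_*-r|$. Where $\Delta\ne0$,
$$\ell_*^2-r^2\ge\Delta(\Delta-2|r|)\ge2\Delta(\pi-|r|)\ge2\pi\Delta/d.$$
So $X'=\mathbb E(\ell_*^2-r^2)\ge2\pi\beta/d$. Also $(\mathbb E\ell_*)^2\le\pi\beta/d\le X'/2$. Hence $X=X'-(\mathbb E\ell_*)^2\ge X'/2$, and $\beta\le dX$.

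For $\delta>0$ we have $\mathbb P(\pi-|r|\le\delta)\le\delta$. Therefore $\mathbb P(\Delta\ne0)\le\delta+X'/\delta$, and optimizing over $\delta$ gives $\mathbb P(\Delta\neq0)\le C\sqrt X$. Finally, $\Delta^2\le2(\ell_*^2-r^2)$ where $\Delta\ge4\pi$. This bounds $\mathbb E\Delta^2$, and $\Delta\le\Delta^2$ everywhere. ∎

## C Proof of Theorem 1

Normalize $\max\mu=1$. We first show by compactness that maximizers approach ramps. We then compare a maximizer with a nearby ramp quantitatively.

### C.1 Maximizers approach ramps

**Lemma 5.** *As $k\to\infty$, the following holds uniformly over $G$, $\mu$ and centered maximizers $u$. After multiplying $u$ by a positive constant, there are a character $\chi$ with $\mu_\chi\ge1/200$, a lift $\ell_0$ of $\chi$ and a $\chi$-ramp $r_0$ such that*
$$k\|u-\ell_0\|^2+\|u-r_0\|=o(1).$$

*Proof.* Take any sequence of instances with $k\to\infty$ and $\|u\|=1$. It suffices to prove the claim along a subsequence.

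**Step 1: the peaks form a lattice.** Testing (1) on ramps gives
$$2\pi k\,\Lambda(\mu)^2\ge\max_\chi M_\mu(\chi)-o(1)\ge18/\pi^4-o(1).\tag{6}$$
Thus $\sum_\xi I_u(\xi)\ge c/\sqrt k$. By (2) and Lemma 2, there are $t_k\in[1/2,C]$ with $\Psi(t_k)\ge c/\sqrt k$. Hence $\nu(t_k,\xi_k)\to0$ for some $\xi_k\ne1$. As in the proof of Lemma 2, $\nu>3/4$ somewhere on $(0,t_k)$.

By the Arzelà–Ascoli theorem we may assume that $\nu(\cdot)$ converges locally uniformly, and that $t_k$ converges. The zero set of the limit is a closed subgroup of $\mathbb R$ other than $\{0\}$ and $\mathbb R$. So it equals $t_0\mathbb Z$ for some $t_0>0$. Replace $u$ by $t_0u$, so that the zero set is $\mathbb Z$ and $\|u\|=t_0$.

Let $\chi$ minimize $\nu(1,\cdot)$. Then $\nu(T,\chi^T)\to0$ for each integer $T$. By (2), $\xi_k$ is eventually a power of $\chi$, so $\chi\ne1$.

We may also assume that $\sigma$ converges, and that $u$ converges in law to a variable $u_\infty$. This variable is centered and has variance $\sigma_\infty^2\le t_0^2$. The function $u$ is within $\frac\pi2\nu(1,\chi)=o(1)$ of a lift in $L^2$. Reducing that lift into $(-\pi,\pi]$ and using Lemma 4 gives $\mathbb E\operatorname{dist}(u,2\pi\mathbb Z)^2\ge\sigma^2-o(1)$. Therefore
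$$\lim\sigma\le\sigma_\infty\le t_0.\tag{7}$$

**Step 2: the width of the peaks.** Fix $\delta>0$. For $\xi=\chi^T$ put
$$q(t)=\mathbb E\big[(1-\cos(tU-\Theta))\mathbf 1_{|U|\le L}\big]\le1-F_u(t,\xi).$$
Here $TU-\Theta\to0$ modulo $2\pi$ in probability. Take $L$ large and then $s_1$ small. Eventually $q''\ge2(1-\delta)\sigma_\infty^2$ on $|t-T|\le s_1$. If $t_*$ minimizes $q$ on this window, then throughout the window
$$F_u(t,\xi)^{k/2}\le \exp\Big(-\tfrac k2q(t_*)-\tfrac k2(1-\delta)\sigma_\infty^2(t-t_*)^2\Big).\tag{8}$$
By (2), the other characters contribute an exponentially small amount on this window, as do all $\xi\ne1$ on the window at $T=0$. On a compact set outside the windows, $\nu$ is bounded below, so $\Psi$ is exponentially small. Lemma 2 controls large $t$. Integrating (8) and letting $\delta,s_1\to0$, we obtain
$$\sqrt{2\pi k}\,I_u(\xi)\le A_\xi/\sigma_\infty+\delta_\xi,\qquad\sum_\xi|\delta_\xi|=o(1).$$
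Consequently,
$$2\pi k\,\Lambda(\mu)^2\le\frac{\sigma^4}{\sigma_\infty^2t_0^2}M_\mu(\chi)+o(1).\tag{9}$$
Comparing (6), (7) and (9) shows that $M_\mu(\chi)\ge18/\pi^4-o(1)$ and that equality holds throughout (7). Lemma 3 gives $\mu_\chi\ge1/200$.

**Step 3: the height of the first peak.** Since $\sigma_\infty=t_0$, the variables $u^2$ are uniformly integrable. So Step 2 is also valid with $L=\infty$. Let
$$q_{\min}=\min_{|t-1|\le1/2}\big(1-F_u(t,\chi)\big).$$
By (8), the term $T=1$ of $A_\chi$ may be multiplied by $e^{-kq_{\min}/2}$ in the bound leading to (9). As $\mu_\chi\ge1/200$, this contradicts (6) unless $kq_{\min}\to0$.

The point $t_*$ attaining $q_{\min}$ tends to $1$, and $k\|t_*u-\ell_0\|^2\to0$ for some lift $\ell_0$. Then $\operatorname{Var}\ell_0-\sigma^2\to0$. Lemma 4 supplies $r_0$, and the additive constant disappears because $u$ and $r_0$ are centered. ∎

### C.2 Comparison with a nearby ramp

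Let $u_0$ be a maximizer scaled as in Lemma 5. Let $L\ge10$ and $K\ge1$ be absolute constants, to be chosen at the end. Below, $o(1)$ refers to $k\to\infty$ with $L$ and $K$ fixed, uniformly in everything else.

**Step 1: measuring the deviation.** Let $G_0=\{|u_0|\le L\}$ and $\pi_0=\mathbb P(G_0^c)=o(1)$. Minimize $\mathbb E[(tu_0-\ell)^2\mathbf 1_{G_0}]$ over $t\in[1/2,3/2]$ and lifts $\ell$ of $\chi$. We may take $|\ell|\le\pi$ outside $G_0$. The minimum is $o(1/k)$. This forces $|D(t-1)|\to1$, so $t\to1$ and the minimizer is interior. Put
$$u=tu_0,\qquad v=(u-\ell)\mathbf 1_{G_0},\qquad\tilde u=\ell+v .$$
Thus $\tilde u=u$ on $G_0$, and $|\tilde u|\le2L$. We can vary $\ell$ by multiples of $2\pi$ or by a constant, and we can vary $t$. Minimality therefore gives
$$|v|\le\pi,\qquad\mathbb Ev=0,\qquad\mathbb E\tilde uv=0,\qquad k\,\mathbb Ev^2=o(1).$$

Let $X,r,\ell_*,\beta$ be as in Lemma 4, and let $Z=\mathbb E[u^2\mathbf 1_{G_0^c}]$. Then $\pi_0\le4Z/L^2$ and $\operatorname{Var}\tilde u=\sigma^2+X-\mathbb Ev^2$. Since $u$ is centered and $\mathbb Eu^2-\mathbb E\tilde u^2\ge Z-\pi^2\pi_0$,
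$$\operatorname{Var}u\ge\sigma^2+X+Z/2-\mathbb Ev^2.\tag{10}$$
As $\operatorname{Var}u=\sigma^2+o(1)$, we conclude that $X,Z,\beta=o(1)$.

Let $\varepsilon=\mathbb E|v|$ and $H(T)=\mathbb E\min(|T|v^2,|v|)$. If $v\ne0$, define $\eta>0$ by
$$\mathbb E\min(v^2/\eta^2,|v|/\eta)=1/k,\qquad\text{that is,}\qquad H(1/\eta)=\eta/k,$$
and choose $T_0\in(\mathbb Z+\frac12)\cap[K/\eta,2K/\eta]$. Then
$$\eta^2\le k\,\mathbb Ev^2=o(1),\qquad\varepsilon\le2\eta/\sqrt k,\qquad H(T)\le2K\eta/k\quad(|T|\le T_0).\tag{11}$$
The middle bound follows from $|v|\le\sqrt k\min(v^2/\eta,|v|)+\eta/\sqrt k$. If $v=0$, set $\eta=0$ and $T_0=\infty$. All terms below that involve $v$ or $\eta$ are then absent.

Outside a set of probability at most $\pi_0+\beta$, the function $u-r-v$ is constant. Also $T_0\varepsilon=o(1)$. Hence
$$|\varphi_u(t,\xi)|=|\varphi_r(t,\xi)|+o(1)\qquad(|t|\le T_0,\ \xi\in\widehat G).\tag{12}$$

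Set $\mathcal E=k\,\mathbb Ev^2+\eta/d$ and $\Xi=\mathcal E+X+Z$. We will prove that, for every $\xi\ne1$,
$$\sqrt k\,\big(I_u(\xi)-I_r(\xi)\big)\le\mathrm{Err}-c\,\mathcal E\,\mathbf 1_{\xi=\chi},\tag{13}$$
where
$$\mathrm{Err}=C\big(K^{-1}+L^{-2}+o(1)\big)\Xi+C_{L,K}\,k^{-3/2}(\eta+\beta).$$
Fix $\xi$, and write $\Gamma(F)=F^{k/2}$ and $s_0=1/(4L)$. We split the $t$-axis into three parts:

- the tail $|t|>T_0$;
- the windows $|t-T|\le s_0$, with $T\in\mathcal T_\xi$ and $|T|<T_0$;
- the remainder.

**Step 2: the tail.** Let $T_1=\min(d/2,T_0)$. For $|s|\le T_1$ we have $\nu(s,1)^2\ge c\min(s^2,1)$. When $|s|\ge1/10$, this follows from (4) and (12). When $|s|\le1/10$, it follows from $\nu(s,1)^2\ge\mathbb E(1-\cos sU)\ge cs^2\,\mathbb E[U^2\mathbf 1_{|U|\le10}]$ and $\|u-r_0\|=o(1)$.

On an interval of length $T_1$, let $t_*$ minimize $\nu(\cdot,\xi)$. Then $\nu(t-t_*,1)\le2\nu(t,\xi)$ on that interval, so
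$$\Gamma(F_u(t,\xi))\le e^{-ck(t-t_*)^2}+e^{-ck}.$$
Summing over consecutive intervals,
$$\sqrt k\int_{|t|>T_0}\Gamma(F_u)\frac{dt}{t^2}\le\frac C{T_0T_1}+\frac{Ce^{-ck}}{T_0}\le\frac{C\mathcal E}K+Ce^{-ck}\eta .$$
The tail of $I_r$ is nonnegative and can be dropped.

**Step 3: the remainder.** Here $F_r,F_u\le1-c_L$, by (4) and (12). Taylor's formula gives
$$\Gamma(F_u)-\Gamma(F_r)\le\Gamma'(F_r)(F_u-F_r)+e^{-c_Lk}(F_u-F_r)^2,\qquad 0\le\Gamma'(F_r)\le e^{-c_Lk}F_r.$$
Let $W=U-R$, so that $\mathbb E|W|\le C(\varepsilon+\beta+Z)$. Since $|F_u-F_r|\le\min(1,|t|\,\mathbb E|W|)$, the quadratic term integrates against $t^{-2}dt$ to at most $4e^{-c_Lk}\mathbb E|W|$.

The linear term vanishes if $\mathcal T_\xi$ is empty. Otherwise write
$$F_u-F_r=-\mathbb E\big[\cos(tR-\Theta)(1-\cos tW)\big]-\mathbb E\big[\sin(tR-\Theta)\sin tW\big].$$
The first part contributes at most $\pi e^{-c_Lk}\mathbb E|W|$. For the second, fix $a,a'$ and consider
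$$P(t)=\mathbf 1_{\operatorname{dist}(t,\mathcal T_\xi)>s_0}\,\Gamma'(F_r(t,\xi))\sin(tR-\Theta).$$
For $T\in\mathcal T_\xi$ we have $tR-\Theta\equiv(t-T)R$ modulo $2\pi$, and $R\in\frac{2\pi}d\mathbb Z$. So $P$ is $d$-periodic and odd about $T$. Since $F_r$ has integral $1$ over a period, $P$ has a primitive bounded by $e^{-c_Lk}$.

The function $t^{-2}\sin tW$ is bounded by $|W|/|t|$, and its derivative by $3|W|/t^2$. Integration by parts therefore bounds the integral of $P(t)\,t^{-2}\sin tW$ over $1\le|t|\le T_0$ by $Ce^{-c_Lk}|W|$ in absolute value. On $|t|\le1$ the same bound follows from $F_r\le\sigma^2t^2$.

In total, the remainder contributes at most $Ce^{-c_Lk}(\varepsilon+\beta+Z)$, which is covered by $\mathrm{Err}$.

**Step 4: a pointwise bound in the windows.** Let $t=T+s$ with $|s|\le s_0$. If $a,a'\in G_0$, then $tU-\Theta\equiv s\tilde U+TV$. If $a\notin G_0$, then $v(a)=0$ and $|\tilde u(a)|\le\pi$. Put $\psi_T=\mathbb E\min(1,T^2v^2)$. Using $0\le 1-\cos(x+y)\le x^2+4\min(1,y^2)$ and $\mathbb E\tilde u^2\le C$, we get
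$$1-F_u(T+s,\xi)\ge\mathbb E\big[1-\cos(s\tilde U+TV)\big]-C\pi_0(s^2+\psi_T).$$
The expectation equals
$$\mathbb E(1-\cos s\tilde U)+\mathbb E\big[\cos s\tilde U\,(1-\cos TV)\big]+O_T(s),\qquad O_T(s):=\mathbb E[\sin s\tilde U\sin TV].$$
Since $|s\tilde U|\le1$, the middle term is at least $B_T/2$, where $B_T=\mathbb E(1-\cos TV)$.

To compare the first term with its value $1-D(s)^2$ for the ramp, let $Q(x)=\cos sx-1+s^2x^2/2$. Then $\mathbb E(1-\cos s\tilde U)=s^2\operatorname{Var}\tilde u-\mathbb EQ(\tilde U)$. On $|x|\le CL$, both $|Q'|$ and $|Q''|$ are at most $C_Ls^4$. So replacing $\tilde u$ by $\ell_*$ changes $\mathbb EQ(\tilde U)$ by at most $C_Ls^4\varepsilon$. With $\bar Q(x)=\mathbb EQ(x-r(a'))$, bounding the mixed second difference gives
$$\mathbb EQ\big(\ell_*(a)-\ell_*(a')\big)-\mathbb EQ(R)=2\,\mathbb E\big[\bar Q(\ell_*)-\bar Q(r)\big]+O(C_Ls^4\beta^2).$$
The function $\bar Q$ is even, so $|\bar Q'(x)|\le C_Ls^4|x|$. Hence $|\bar Q(\ell_*)-\bar Q(r)|\le C_Ls^4(\ell_*^2-r^2)$. By Lemma 4, the last display is at most $C_Ls^4X$ in absolute value.

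Together with $\operatorname{Var}\tilde u\ge\sigma^2-\mathbb Ev^2$, these estimates yield
$$F_u(T+s,\xi)\le D(s)^2+e_T(s)-O_T(s)-B_T/2,\tag{14}$$
$$e_T(s):=s^2\,\mathbb Ev^2+C\pi_0(s^2+\psi_T)+C_Ls^4(\varepsilon+X).$$

The function $O_T$ is odd. Put $\tilde H(T)=\mathbb E[|v|\min(1,T^2v^2)]\le H(T)$. We have $\mathbb E\tilde UV=0$ and $|\sin x-x|\le2|x|\min(1,x^2)$. Therefore, by (11),
$$|O_T(s)|\le C_L|T|\big(|s|\tilde H(T)+|s|^3\varepsilon\big)\le C_{L,K}|T|\eta\Big(\frac{|s|}k+\frac{|s|^3}{\sqrt k}\Big).\tag{15}$$
Also $\psi_T\le|T|H(T)\le4K^2/k$. Since $|T|\eta\le2K$, it follows that
$$e_T(s)+|O_T(s)|=o(s^2+1/k).\tag{16}$$

**Step 5: the gain in the windows.** For the moment, drop the term $-B_T/2$ from (14). By (4), (16) and Taylor's formula,
$$\Gamma(D^2+e_T-O_T)-\Gamma(D^2)\le-\Gamma'(D^2)O_T+Ce^{-cks^2}\big(ke_T+k^2O_T^2\big).$$
Integrate against $\sqrt k\,(T+s)^{-2}ds$. The first term is odd in $s$, so only the odd part of $(T+s)^{-2}$ matters there, and that part is $O(|s|/|T|^3)$. Use the first bound of (15) for this term and the second for $O_T^2$. The integral is at most
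$$\frac{C\pi_0}{T^2}+\frac{C_{L,K}}{T^2}\Big(\mathbb Ev^2+\frac{\varepsilon+X}k+k\pi_0\psi_T+\tilde H(T)+\frac{T^2\eta^2}k\Big).$$
The centers $T$ are nonzero integers, spaced $d$ apart, with $|T|<T_0$. Comparison with integrals gives
$$\sum_T\frac{\tilde H(T)}{T^2}\le4\,\mathbb Ev^2,\qquad\sum_T\frac{k\psi_T}{T^2}\le2k\,\mathbb Ev^2+\frac{4kH(T_0)}d\le C_K\mathcal E,$$
and $\sum_T\eta^2\le(1+2T_0/d)\eta^2\le C_K\mathcal E$. Recall that $\mathbb Ev^2\le\mathcal E/k$, $\pi_0=o(1)$ and $\pi_0\le4Z/L^2$. The sum over all windows is thus at most
$$CZ/L^2+o(\Xi)+C_{L,K}\,\eta k^{-3/2}.$$
This proves (13) without its negative term.

**Step 6: the loss at $\xi=\chi$.** We now restore $-B_T/2$ for $T\in1+d\mathbb Z$ with $1\le T\le1/\eta$, and for $|s|\le k^{-1/2}$. There $B_T\le4\psi_T\le4/k$. All arguments of $\Gamma$ are therefore at least $1-C/k$, and $\Gamma'\ge ck$ on that range. So the bound of Step 5 improves by at least $c\sum_TkB_T/T^2$.

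Since $\mathbb Ev=0$, we have $|\mathbb E\sin Tv|\le2TH(T)\le2T\eta/k$. Thus
$$B_T=1-|\mathbb Ee^{iTv}|^2\ge\mathbb E(1-\cos Tv)-4T^2\eta^2/k^2.$$
The last term contributes only $O(\mathcal E/k)$ to $\sum_TkB_T/T^2$.

For a fixed value $v\neq 0$, keep the terms with $T\le T_2:=\min(1/\eta,\pi/|v|)$. Since $T_2\ge1$, there are at least $c(1+T_2/d)$ of them, and each has $(1-\cos Tv)/T^2\ge cv^2$. Taking expectations,
$$\sum_T\frac{kB_T}{T^2}\ge c\Big(k\,\mathbb Ev^2+\frac kdH(1/\eta)\Big)-O(\mathcal E/k)\ge c\,\mathcal E.$$
This completes the proof of (13).

**Step 7: conclusion.** Multiply (13) by $\mu_\xi(I_u(\xi)+I_r(\xi))$ and sum over $\xi$. Lemmas 2 and 3, with $\mu_\chi\ge1/200$, give
$$k\big(\Phi(u)-\Phi(r)\big)\le C\,\mathrm{Err}-c\,\mathcal E.\tag{17}$$
On the other hand, $\Phi(u)\ge\Phi(r)\operatorname{Var}u/\sigma^2$ by maximality, and $c\le k\Phi(r)\le C$. By (10), the left side of (17) is at least $c(X+Z)-C\mathcal E/k$. Hence $\Xi\le C\,\mathrm{Err}$, with $C$ independent of $L$ and $K$. Choosing $L$ and $K$ large, and then $k_0$, we obtain
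$$\Xi\le Ck^{-3/2}(\eta+\beta).\tag{18}$$

By the definition of $\mathcal E$ and Lemma 4, $\eta+\beta\le d\,\Xi$. If $d\le ck^{3/2}$ with $c$ small, then (18) forces $\Xi=0$. In that case $G_0=G$, $v=0$ and $\ell_*=r$. Since $u$ is centered, $u=r$.

For any $d$, (11) and Lemma 4 give $\eta+\beta\le C\sqrt\Xi$, so $\Xi\le Ck^{-3}$. Both $u$ and $r$ are centered, and hence
$$\mathbb E|u-r|\le C(\varepsilon+\beta+Z)\le Ck^{-3/2}.$$
Moreover $\operatorname{Var}u\le\operatorname{Var}\tilde u+(\mathbb E\tilde u)^2+Z$ and $|\mathbb E\tilde u|\le CZ$. With (10), this gives $\operatorname{Var}u=\sigma^2+O(k^{-3})$, so $\alpha=1+O(k^{-3})$. Finally, (17) gives $\Phi(u)\le(1+Ck^{-3})\Phi(r)$. ∎

## D Proofs of the results on networks

For a neuron, write $g(y)=\mathbb E[S_+\mid\bar x=y]$.

### D.1 Proof of Proposition 1

The problem is invariant under the translations $(x,y)\mapsto(x+b,\,y+\bar b)$ with $b\in G^k$, and under automorphisms of $G$ applied to all arguments. These maps permute the weights of a neuron, so they preserve $\mathcal K$. For admissible $\tau$ let
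$$J_\tau(z)=\mathbb E_x\mathbb E_{h\sim\tau}\big[f_z(x,\bar x)-f_z(x,\bar x+h)\big].$$

By the minimax theorem, $\gamma_k$ is the minimum, over laws of pairs $(x,h)$ with $h\ne0$, of the largest expected score gap of a unit neuron. This is a convex invariant function of the law. Averaging a minimizer over the symmetries makes $x$ uniform and $h$ independent of $x$, with an admissible law. Hence $\gamma_k=\min_\tau\max_{|z|=1}J_\tau(z)$. For the minimizing $\tau$ and a maximum-margin network,
$$\gamma_k\le\sum_iJ_\tau(z_i)\le\gamma_k\sum_i|z_i|^2\le\gamma_k.\tag{19}$$
So each nonzero neuron maximizes $J_\tau(z)/|z|^2$.

With weight decay, the output of an optimal network minimizes the cross-entropy plus $\zeta$ times the gauge of $\mathcal K$. This is a convex invariant problem. Cross-entropy is strictly convex up to adding a constant to the logits of each input. All minimizers therefore have the same softmax probabilities, and these must be invariant. The negative gradient of the loss is then $\omega J_\tau$ for some $\omega>0$ and admissible $\tau$. First-order optimality gives $\omega J_\tau(z)\le\zeta|z|^2$ for all $z$, and rescaling $z_i$ gives equality at $z_i$. Again each nonzero neuron maximizes $J_\tau(z)/|z|^2$.

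Now let $\mu=\mu^\tau$. Since $\tau$ is invariant under negation, $1-\sum_h\tau(h)\xi(h)\in[0,2]$. Its average over $\widehat G$ is $1$, so
$$1\le\max\mu\le4.\tag{20}$$
By Parseval's identity, $J_\tau(z)=\sum_{\xi\ne1}\sqrt{\mu_\xi}\,\hat g(\xi)\overline{\hat w(\xi)}$. Lemma 1, Hölder's inequality and the arithmetic–geometric mean inequality give
$$|\hat g(\xi)|^2\le\prod_jI_{u_j}(\xi)^{2/k}\le\frac1k\sum_jI_{u_j}(\xi)^2.\tag{21}$$
Consequently,
$$J_\tau(z)\le\|w\|\Big(\frac1k\sum_j\Phi(u_j)\Big)^{1/2}\le\Lambda(\mu)\|w\|\Big(\frac1k\sum_j\|u_j\|^2\Big)^{1/2}\le\frac{\Lambda(\mu)}{2n\sqrt k}|z|^2.\tag{22}$$
The alternating neuron (3) attains equality when $u$ is a centered maximizer, $\hat w$ is a positive multiple of $\sqrt\mu\,\hat g$, and $\|w\|^2=k\|u\|^2$. Here $\hat w(1)=0$. This proves the formula for $\gamma_k$.

Any nonzero maximizing neuron gives equality in (22), and in (21) wherever $\mu_\xi>0$. For such $\xi$, the second equality in (21) makes the numbers $I_{u_j}(\xi)$ equal. Equality in Hölder's inequality then makes the functions $|\varphi_{u_j}(\cdot,\xi)|$ equal. The values $\Phi(u_j)$ are therefore equal, and each equals $\Lambda(\mu)^2\|u_j\|^2$. Since $\Phi(u_j)\le\Lambda(\mu)^2\operatorname{Var}u_j$, the $u_j$ are centered maximizers of equal norm. ∎

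### D.2 Proof of Theorem 2

By Proposition 1 and Theorem 1, each $u_j$ is close to $\alpha_jr_j$. Here $r_j$ is a $\chi_j$-ramp, $\mu_{\chi_j}>0$ and $\alpha_j=\|u_j\|/\sigma_{d_j}$, where $d_j$ is the order of $\chi_j$. The norms $\|u_j\|$ are equal, so it remains to show that $\chi_j=\chi_1$.

Proposition 1 gives
$$|\varphi_{u_j}(1/\alpha_1,\chi_1)|=|\varphi_{u_1}(1/\alpha_1,\chi_1)|=1-O(k^{-3/2}).$$
Thus $|\varphi_{r_j}(t,\chi_1)|=1-O(k^{-3/2})$ at $t=\alpha_j/\alpha_1\in[\sqrt3/2,2/\sqrt3]$. On this interval $|\varphi_{r_j}(t,\chi_j)|\ge\cos(\pi(t-1))>0.8$. By (2), the two characters coincide for large $k$. ∎

### D.3 Proof of Theorem 3

For $\mathbb Z_p$ the only admissible $\tau$ is uniform, so $\mu^\tau$ is constant. By Proposition 1, it suffices to show that a ramp $r$ does not maximize (1) for $\mu\equiv1$.

Let $v=r^3-(\mathbb Er^4/\sigma^2)r$. Then $|v|\le C$, $\mathbb Ev=\mathbb Erv=0$, and $\mathbb Er^3v=\mathbb Ev^2\ge c$ for large $p$. Let $S_r$ and $S_v$ be the preactivations of the alternating neurons (3) built from $r$ and $v$. The pair $(S_r,S_v)$ is a sum of $k$ independent copies of $(r,v)$, because $(r,v)$ has a symmetric law. Also $\chi(\bar x)=e^{iS_r}$.

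For all sufficiently small $\epsilon>0$,
$$|S_r-\epsilon S_v|=|S_r|-\epsilon\operatorname{sign}(S_r)S_v+\epsilon|S_v|\mathbf 1_{S_r=0}.$$
Hence (3) gives
$$I_{r-\epsilon v}(\chi^j)=I_r(\chi^j)+\epsilon E_j-\frac\epsilon2\,\mathbb E\big[|S_v|\mathbf 1_{S_r=0}\big],\qquad E_j=\tfrac12\,\mathbb E\big[\operatorname{sign}(S_r)S_v\cos jS_r\big].$$

**The kink.** Split the $k$ summands into two halves. Each half of $S_v$ has mean absolute value at most $C\sqrt k$. By Fourier inversion, the other half of $S_r$ has atoms of mass at most $p^{-1}\int_{-p/2}^{p/2}|D|^{k/2}\le C/(p\sqrt k)$. So $\mathbb E[|S_v|\mathbf 1_{S_r=0}]\le C/p$.

**The linear term.** Put $\vartheta(t)=\frac\pi p\cot\frac{\pi t}p$. For $x\in\frac{2\pi}p\mathbb Z$ we have $\operatorname{sign}x=\frac1\pi\int_{-p/2}^{p/2}\sin(tx)\vartheta(t)\,dt$. Also $\mathbb E[S_v\sin sS_r]=kD(s)^{k-1}\mathbb E[v\sin sr]$, which is odd and $p$-periodic in $s$. It follows that
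$$E_j=\frac k{2\pi}\int_{-p/2}^{p/2}D(s)^{k-1}\,\mathbb E[v\sin sr]\,\vartheta(j+s)\,ds.$$
By (2), $D(t-j)^2\le\sigma^2t^2$. Together with $|\vartheta(t)|\le1/|t|$ for $|t|\le p/2$, this bounds the integral of $D(s)^2|\vartheta(j+s)|$ over a period by $C$. So the range $|s|>1/4$ contributes $O(e^{-ck})$.

On $|s|\le1/4$ we have $\mathbb E[v\sin sr]=-s^3\mathbb Ev^2/6+O(|s|^5)$. The odd part of $\vartheta(j+s)$ is $-A_{\chi^j}s+O(|s|^3)$, uniformly in $j$ and $p$. By (4),
$$E_j\ge cA_{\chi^j}k^{-3/2}-Ck^{-5/2}.$$

By Lemma 3, the right derivative of $\Phi(r-\epsilon v)$ at $\epsilon=0$ is therefore at least
$$k^{-1/2}\big(ck^{-3/2}-Ck^{-5/2}-C/p\big).$$
This is positive under the hypotheses. The variance changes only by $O(\epsilon^2)$, so $r$ is not a maximizer. ∎

### D.4 Proofs of Theorem 4 and Corollary 1

**Lemma 6.** *For every finite group, $\gamma_{k+1}(G)\le(1+1/k)\gamma_k(G)$.*

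*Proof.* In a network with $k+1$ inputs, fix the last input to be $a$ and replace each $w(y)$ by $w(ya)$. For each neuron, put $m_j=\mathbb Eu_j$ and $m=\sum_{j\le k+1}m_j$, and use the input weights
$$u_j'=u_j-m_j+\frac{m+u_{k+1}(a)-m_{k+1}}k\qquad(j\le k).$$
The preactivations are unchanged, so the smallest score gap does not decrease. On average over $a$,
$$\mathbb E_a\sum_{j\le k}\|u_j'\|^2=\sum_{j\le k}\operatorname{Var}u_j+\frac{m^2+\operatorname{Var}u_{k+1}}k\le\Big(1+\frac1k\Big)\sum_{j\le k+1}\|u_j\|^2.$$
Sum over the neurons and choose the best $a$. ∎

*Proof of Theorem 4.* For even $k$, Theorem 1, Lemma 3 and (20) give
$$2\pi k\,\Lambda(\mu^\tau)^2=\max_\chi M_{\mu^\tau}(\chi)+O(1/k),\qquad 18/\pi^4\le\max_\chi M_{\mu^\tau}(\chi)\le4,$$
uniformly in $\tau$. Now apply Proposition 1. For odd $k$, compare with $k-1$ and $k+1$ by Lemma 6. For $\mathbb Z_p$, use $\mu^\tau\equiv p^2/(p-1)^2$ and (5). ∎

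*Proof of Corollary 1.* By Theorem 2, each preactivation is a positive multiple of a copy of $Y$, whose residue modulo $p$ is an invertible affine function of $\bar x$. By Lemma 1, the nontrivial Fourier coefficients of $g_k$ are $-\frac p{2\pi}I_r(\chi^j)$. Part 1 follows from Proposition 1 and Parseval's identity.

Equality in (22) makes $w$ a positive multiple of $g-\mathbb Eg$. The nontrivial Fourier coefficients of the parabola are $-1/(2\sin^2(\pi j/p))$. So Lemma 3 gives part 2.

For part 3 we may assume $p\ge5$. Since $\tau$ has full support, (19) makes every score gap equal to $\gamma_k$. Averaging over $x$ shows that $\sum_i\hat g_i(\xi)\overline{\hat w_i(\xi)}$ is constant over $\xi\ne1$. The term of neuron $i$ is a fixed multiple of $|z_i|^2I_r(\xi)^2$, where $r$ is a ramp for that neuron's character. This is a square linear system for the squared norms carried by the pairs $\{\chi,\bar\chi\}$. Its matrix has constant row sums. By Lemma 3 it is strictly diagonally dominant, because (5) is at most $0.3$ while $18/\pi^4>0.15$. Its unique solution is therefore constant.

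For part 4, take a unit maximizing neuron with a uniformly random character and independent uniform shifts of its ramps. By symmetry, each of its score gaps has mean $\gamma_k$. Lemma 3 gives $\max|w|\le C\|w\|\le Cp^{-1/2}$. For fixed $x$, the preactivation is a sum of $k$ independent centered variables bounded by $C(pk)^{-1/2}$. Each gap is thus sub-Gaussian with parameter $C/p\le Ck\gamma_k$.

Take $N$ independent copies, each scaled by $N^{-1/2}$. A given gap falls below $(1-\epsilon)\gamma_k$ with probability at most $\exp(-cN\epsilon^2/k^2)$. A union bound over at most $p^{k+1}$ gaps concludes the proof. ∎

### D.5 Proof of Theorem 5

**Upper bound.** For nontrivial $\rho$, the operator norm of $\mathbb E[e^{itu_j}\rho]$ is at most $\lambda(\rho)\le1$. It is also at most $|t|\,\|u_j\|$, because $\mathbb E\rho=0$. Lemma 1 gives
$$\|\mathbb E[g\rho]\|_{\rm op}\le\frac{\lambda(\rho)^{k-2}}{2\pi}\int\min\big(1,t^2\|u_1\|\|u_2\|\big)\frac{dt}{t^2}\le\lambda(\rho)^{k-2}\sqrt{\|u_1\|\|u_2\|}.$$
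Choose $h$ attaining $\lambda_G$. The Fourier transform of $y\mapsto w(y)-w(yh)$ vanishes at every $\rho$ with $\rho(h)=\mathrm{Id}$. By Plancherel's formula,
$$\mathbb E_x\big[f_z(x,\bar x)-f_z(x,\bar xh)\big]=\mathbb E_y\big[g(y)(w(y)-w(yh))\big]\le C_G\lambda_G^k|z|^2.$$
Summing over the neurons proves the upper bound.

**Lower bound.** By Lemma 6 we may assume that $k$ is even. Fix a nontrivial $\rho$ and vectors $v,v'$ attaining $\lambda(\rho)$. Choose $u:G\to[-\pi,\pi]$ so that $e^{iu(a)}\langle\rho(a)v,v'\rangle\ge0$ for all $a$. Then $\mathbf M(t)=\mathbb E[e^{itu}\rho]$ has operator norm at least $\lambda(\rho)-\pi|t-1|$.

Let the input weights alternate between $u(a)$ and $-u(a^{-1})$. Lemma 1 becomes
$$-\mathbb E[g\rho]=\frac1{2\pi}\int\big(\mathbf M(t)\mathbf M(t)^*\big)^{k/2}\frac{dt}{t^2}.$$
The integrand is positive semidefinite. Restricting to $|t-1|\le\lambda(\rho)/(\pi k)$ shows that the trace is at least $c_G\lambda(\rho)^k/k$.

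Let $g_\rho$ be the orthogonal projection of $g$ onto the span of the matrix coefficients of $\rho$ and $\bar\rho$. It is real, and $\|g_\rho\|\ge c_G\lambda(\rho)^k/k$. Set $w=\sqrt k\,g_\rho/\|g_\rho\|$, so that $|z|^2\le C_Gk$.

Now average $f_z$ over the substitutions
$$a_j\mapsto b_{j-1}a_jb_j^{-1},\qquad y\mapsto b_0yb_k^{-1},\qquad(b_0,\dots,b_k)\in G^{k+1}.$$
Each substitution gives a neuron of the same norm, so the average lies in $|z|^2\mathcal K$. For any fixed $x$, the transformed input is uniform and independent of $b_k$. By Schur's lemma, the averaged gap between the classes $\bar x$ and $\bar xh$ is
$$\mathbb E_{y,b}\big[g(y)\big(w(y)-w(ybhb^{-1})\big)\big]=\sqrt k\,\|g_\rho\|\Big(1-\frac{\operatorname{Re}\operatorname{tr}\rho(h)}{\dim\rho}\Big).$$
This is always nonnegative. It is at least $c_Gk^{-1/2}\lambda(\rho)^k$ when $\rho(h)\ne\mathrm{Id}$. Divide by $|z|^2$ and average these networks over the nontrivial $\rho$. Every gap is then at least $c_Gk^{-3/2}\lambda_G^k$.

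**The value of $\lambda_G$.** One-dimensional representations have $\lambda(\rho)=1$, and they separate the points of an abelian group. In general, Schur orthogonality and the Cauchy–Schwarz inequality give $\lambda(\rho)\le(\dim\rho)^{-1/2}$. A non-abelian group has a commutator $h\ne e$, on which all one-dimensional representations are trivial. Hence $\lambda_G\le2^{-1/2}$.

Finally, the faithful planar representation of a non-abelian dihedral group is real and irreducible over $\mathbb C$. For $v=(1,0)$ and $v'=(1,i)/\sqrt2$, every coefficient $\langle\rho(a)v,v'\rangle$ has modulus $2^{-1/2}$. So equality holds for these groups. ∎
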